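# THE WORST-CASE SPEED OF THE NEWTON BRACKETING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton Bracketing (NB) method minimizes a convex function by shrinking an interval that contains the minimum value. Three limits on its speed are proved. For differentiable functions of one variable and a fixed parameter $\alpha$, the worst-case reduction per iteration is asymptotically $\max\{(1-\alpha)^{1/3},1/(2-\alpha)\}$. The best parameter in this sense is $0.61972\ldots$, just above the golden section. In two variables no fixed $\alpha$ guarantees termination, even where the method is valid. In $n$ variables, every deterministic first-order method needs $\Omega(n\ln(1/\epsilon)/\ln n)$ evaluations, for small $\epsilon$, on some function for which the NB method is valid.

*Mathematics Subject Classification.* Primary 65K05, 90C25; Secondary 90C60, 90B85.

*Key words and phrases.* Newton Bracketing method, worst-case rate, Polyak step, oracle complexity, Fermat–Weber location problem.

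## 1. Introduction

We study the speed that can be guaranteed for the *Newton Bracketing* (*NB*) method of Levin and Ben-Israel [4]. Given a convex function $f:\mathbb R^n\to\mathbb R$ with minimum value $f_{\min}$, the method maintains a *bracket*

$$L^k\le f_{\min}\le U^k=f(\mathbf x^k),\tag{1}$$

and takes one Newton step toward the level

$$M^k=\alpha U^k+(1-\alpha)L^k,\qquad 0<\alpha<1.\tag{2}$$

If the step decreases $f$, the upper bound is lowered. Otherwise the lower bound is raised to $M^k$. The method is *valid* if (1) is preserved. By [4, Theorems 1–2], this is always so for $n=1$. It is so for a differentiable $f$ in any dimension if

$$f\Big(\mathbf x-\frac{f(\mathbf x)-f_{\min}}{\|\nabla f(\mathbf x)\|^2}\,\nabla f(\mathbf x)\Big)\le f(\mathbf x)\quad\text{for all non-optimal }\mathbf x,\tag{3}$$

which is Condition (20) of [4] in an equivalent form.

The experiments in [4] suggest that:

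- an iteration halves the bracket on average, whatever the dimension;
- the golden section $\alpha=0.61803\ldots$ is a good choice.

The best $\alpha$ was left as an open problem [4, § 8(b)]. We solve this problem in the worst-case sense, and show that halving cannot be guaranteed.

In § 3 the worst-case rate for $n=1$ and fixed $\alpha$ is shown to be

$$\rho(\alpha)=\max\Big\{(1-\alpha)^{1/3},\ \frac1{2-\alpha}\Big\},\tag{4}$$

see Theorem 1. Its least value is $0.72449\ldots$, at $\alpha=0.61972\ldots$.

For $n\ge2$ no fixed $\alpha$ gives a rate at all. In § 4 we find runs that never terminate, on every positive definite quadratic whose level sets are not spheres. In § 5 the same happens for an open set of initial points, in a Fermat–Weber problem that satisfies (3).

In § 6 we show that changing the method does not restore a dimension-free rate under (3). For deterministic first-order methods and small tolerances, Condition (3) saves at most a factor $O(\ln n)$ over general convex minimization, see Theorem 4.

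## 2. The NB iteration

Throughout, $\alpha$ is fixed, arithmetic is exact, and

$$\beta:=1-\alpha,\qquad \Delta_k:=U^k-L^k .$$

**Algorithm 1** (The NB method, [4]).

1. If $\Delta_k<\epsilon$ or $\nabla f(\mathbf x^k)=\mathbf 0$, stop.
2. Compute $\mathbf x_+:=\mathbf x^k-\dfrac{\beta\Delta_k}{\|\nabla f(\mathbf x^k)\|^2}\nabla f(\mathbf x^k)$.
3. (*Type 1*) If $f(\mathbf x_+)<f(\mathbf x^k)$, set $\mathbf x^{k+1}:=\mathbf x_+$ and $L^{k+1}:=L^k$.
4. (*Type 2*) Otherwise set $\mathbf x^{k+1}:=\mathbf x^k$ and $L^{k+1}:=M^k$, so that $\Delta_{k+1}=\beta\Delta_k$.

**Notes.**

- Line 2 is Polyak's step [8] with target $M^k$. Condition (3) says that Polyak's step with the exact target does not increase $f$.
- The reduction of the bracket was studied further in [1], under additional conditions on $f$. Theorem 1 makes no assumption on curvature.
- The minimax approach to univariate search is Kiefer's [3]. A method that remembers a tangent on each side of the minimizer can halve an interval containing it at every step, see [7]. Algorithm 1 remembers only one tangent.
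- Polyak's step with a target below $f_{\min}$ can cycle [6, Proposition 2]. Algorithm 1 breaks such a cycle by an iteration of Type 2. The runs of §§ 4–5 escape this test, because they decrease $f$ at every step.

## 3. Functions of one variable

**Definition 1.** A *normalized problem* consists of a differentiable convex $f:\mathbb R\to\mathbb R$, a point $x^0$ and a bound $L^0\le f_{\min}$, such that the set $\{f\le f(x^0)\}$ has length at most $1$, $|f'|\le1$ on this set, and $\Delta_0\le1$. We denote by $N_\alpha(\epsilon)$ the largest number of iterations of Algorithm 1 on a normalized problem.

Every problem with a bounded initial level set can be normalized by scaling $x$ and $f$.

The next two examples account for the two terms in (4). They use an elementary fact. Values and slopes given at finitely many points have a differentiable convex interpolant if, for any two neighboring points, the secant slope lies strictly between the left slope and the larger right slope.

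**Example 1.** Let $1-\beta<r<1/(1+\beta)$, fix $k$, and prescribe

$$x^i=-\frac{i\beta}{k+3},\qquad f(x^i)=\frac{r^i}{k+3},\qquad f'(x^i)=r^i,\qquad i=0,\dots,k.$$

The secant condition reads $\beta r<1-r<\beta$, and holds. Add two points on the left: one with value $f(x^k)/2$ and slope $0$, at distance $1/(k+3)$ from $x^k$, and then one with value $f(x^0)$ and slope $-1$, reached by a secant of slope $-1/2$.

With $L^0=0$ the problem is normalized. The iterates are $x^0,\dots,x^k$, and $\Delta_k=r^k/(k+3)$. ♢

**Example 2.** Here only one iteration in three makes progress. Fix $k$, let $\eta>0$ be small, and put $c=\beta^{5/2}/\alpha$ and

$$p_j=\tfrac12-j\eta,\quad f(p_j)=c\eta\beta^{j},\qquad q_j=j\eta\sqrt\beta,\quad f(q_j)=c\eta\beta^{j+1/2}.$$

Start from $x^0=p_0$ and $L^0=-\frac12$. We prescribe the following run: one iteration of Type 2 at $p_j$, then the two steps $p_j\to q_j\to p_{j+1}$ of Type 1. The brackets of this run are determined by the values above. For $0\le j\le k$, define $f'(p_j)$ and $f'(q_j)$ so that the steps of Type 1 land as prescribed. Put $f'(q_{-1})=-\beta$.

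As $\eta\to0$,

$$\Delta_{3j}\to\tfrac12\beta^j,\qquad f'(p_j)\to\beta^{j+2},\qquad f'(q_j)\to-\beta^{j+2}.$$

The secant slopes over $[p_{j+1},p_j]$ and $[q_j,q_{j+1}]$ are $\pm\beta^{j+5/2}$, and the one over $[q_k,p_k]$ tends to $0$. For small $\eta$ the data therefore have an interpolant, and the problem is normalized.

The first trial step from $p_j$ has length $(p_j-q_j)/\beta$ and passes $q_{-1}$, so it is indeed of Type 2. Thus the prescribed run takes place, and $\Delta_{3k}\ge\beta^k/4$. ♢

We now show that nothing worse can happen. Write $\rho=\rho(\alpha)$, and let $\rho_*=0.72449\ldots$ be the positive root of $\rho^4+\rho=1$. By (4), $\rho\ge\rho_*$, with equality only at $\beta=\beta_*:=\rho_*^3=0.38027\ldots$.

**Definition 2.** Let the current point $x$ be non-optimal. The level set $\{f\le f(x)\}$ is an interval of length $\theta$, with *near end* $x$ and *far end* $\bar x$. The step length and the *relative steps* at the two ends are

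$$s=\frac{\beta\Delta}{|f'(x)|},\qquad u=\frac{s}{\theta},\qquad v=\frac{\beta\Delta}{\theta\,|f'(\bar x)|}.$$

An iteration of Type 1 is *short* if $f'$ keeps its sign, and is a *crossing* otherwise.

An iteration is of Type 2 if and only if $u\ge1$, and it then multiplies $u$ and $v$ by $\beta$. Quantities after an iteration carry the subscript $+$, and

$$r:=\Delta_+/\Delta,\qquad d:=1-r,\qquad \tau:=\theta_+/\theta .$$

In Lemmas 1–3 all iterates are assumed non-optimal.

**Lemma 1.** In an iteration of Type 1 we have $r\ge\alpha$, and:

(a) if $u+v\ge\beta$, the relative step does not decrease at either end of the level set;

(b) if the iteration is a crossing, then $v_+\ge1$;

(c) if it is short, then

$$\tau\le1-u-\frac{dv}\beta,\qquad \tau\,\frac{u_+}u=\frac{s_+}s\ge\frac{\beta r}d .\tag{5}$$

*Proof.* The upper bound drops by $d\Delta$, and $d\le\beta$ because $f$ lies above its tangent. By convexity the near and far ends move inward by at least $du\theta/\beta$ and $dv\theta/\beta$. The value of $|f'|$ does not increase at either end, so each relative step is multiplied by at least $r/\tau$.

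(a) Here $\tau\le1-d(u+v)/\beta\le r$.

(b) Here $\tau\le u-du/\beta\le ur$. The old near end, which becomes the far end, gets a relative step of at least $ur/\tau\ge1$.

(c) The near end moves by $u\theta$, which gives the first inequality. The second follows from $d\Delta\ge|f'(x_+)|\,s$. □

**Lemma 2.** Let $\kappa=\beta/(1+\beta)$. A short iteration satisfies

$$r\le\rho\,(s_+/s)^{\kappa}.\tag{6}$$

If in addition $u\ge\beta$ or $v\ge1$, then

$$r\le\rho\,(u_+/u)^{1/6}.\tag{7}$$

*Proof.* Let $\gamma=s_+/s$. By (5), $r\le\gamma/(\gamma+\beta)$. The weighted arithmetic–geometric mean inequality gives $\gamma+\beta\ge(1+\beta)\gamma^{1-\kappa}$, and (6) follows.

If $\beta\le\frac15$, then $\kappa\le\frac16$. Since $u_+/u\ge\max\{1,\gamma\}$, (6) implies (7).

Let $\beta>\frac15$. By (5) it suffices to prove $r^5d\,\tau\le\beta\rho^6$. The right side decreases on $[\frac15,\beta_*]$ and equals $\beta^3$ afterwards, so it is at least $\beta_*^3>0.054$. Also $r^5d\le5^5/6^6<0.067$.

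- If $u\ge\beta$, then $\tau\le\frac45$, and $r^5d\,\tau<0.054$.
- If $v\ge1$ and $\beta\le\frac12$, then $\tau\le1-2d\le r^2$, and $r^7d\le7^7/8^8<0.05$.
- If $\beta>\frac12$, then $\beta\rho^6>\frac18$. □

The *excess* of a stretch of consecutive iterations is the product of their ratios $r/\rho$. The *tail* of a crossing consists of the iterations of Type 1 that follow it, up to the next iteration of Type 2. It may be empty.

By Lemma 1(a),(b), $v\ge1$ throughout a tail, and a second crossing gives $u_+\ge1$ and ends the tail. Hence all iterations of a tail except the last are short and have $u_+<1$, and a completed tail leaves $u,v\ge1$.

**Lemma 3.** A stretch has excess at most $1/\rho$ if

(a) it starts with $u\ge1$ and contains no crossing, or

(b) it starts with $u,v\ge1$.

*Proof.* (a) By Lemma 1(a), $u\ge\beta$ throughout. Suppose first that the stretch ends with $u<1$ and has $J$ iterations of Type 2. The product of $u_+/u$ over its short iterations is then less than $\beta^{-J}$. By (7), its excess is at most

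$$(\beta^{5/6}/\rho)^J\le1 .\tag{8}$$

In general, cut the stretch at the last moment with $u<1$, or at its start if there is no such moment. The remainder has at most one iteration of Type 1, and each iteration of Type 2 contributes $\beta/\rho<1$.

(b) Divide the stretch into *rounds*. A round consists of a *head* without crossings, then a crossing, then its tail. Every round starts with $u,v\ge1$. It suffices to show that a complete round has excess at most $1$, and an incomplete one at most $1/\rho$.

An incomplete round without a crossing is covered by (a). Otherwise, let the head contain $J\ge1$ iterations of Type 2, so that (8) bounds its excess. The tail starts with $u\ge\beta^J$, by Lemma 1(a). By (7), the tail without its last iteration has excess at most $\beta^{-J/6}$. That last iteration and the crossing contribute at most $1/\rho$ each. Since $\beta\le\rho^3$, the excess of the round is at most

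$$(\beta^{2/3}/\rho)^J\rho^{-2}\le\rho^{J-2}.\tag{9}$$

Only complete rounds with $J=1$ remain. In such a round $u,v\ge\beta$ throughout.

*Case 1: $\beta\le\frac15$.* The left side of (9) is at most $\beta^{2/3}(1+\beta)^3<1$.

For $\beta>\frac15$ the tail has at most one iteration. Otherwise its first iteration is short with $u_+<1$, and (5) gives

$$\beta^2\alpha\le\beta^2r<d(\alpha-d/\beta)\le\beta\alpha^2/4,$$

that is, $\beta<\frac15$.

*Case 2: $\frac15<\beta\le\frac13$.* By (8), the excess is at most $\beta^{5/6}(1+\beta)^3<0.95$.

*Case 3: $\beta>\frac13$.* Every short iteration of the head has $u_+<1$. By (5) it also has $\tau\le r-\beta$ and

$$\frac{u_+}u\ge\frac{\beta r}{(1-r)(r-\beta)}\ge\frac{\beta}{(1-\sqrt\beta)^2}>1.8 .$$

Since $1.8^2\beta>1$, there is at most one such iteration. If there is none, the excess is at most $\beta/\rho^3\le1$.

If there is one, the excess is at most $p/\rho^4$, where $p=\beta r$. From $u\ge\beta$ and $u_+<1$ we get $\beta^2r<(1-r)(r-\beta)$, that is,

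$$p^2<(1-r)(r^2-p).$$

On $[0,1]$ we have $(1-r)(r^2-0.275)<0.074<0.275^2$. Therefore $p<0.275<\rho_*^4$, and the excess is less than $1$. □

**Theorem 1.** For every fixed $\alpha\in(0,1)$,

$$N_\alpha(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln(1/\rho(\alpha))}\qquad(\epsilon\to0).$$

The unique best parameter is $\alpha_*=1-\rho_*^3=0.61972\ldots$.

*Proof.* The lower bound follows from Example 2, and from Example 1 with $r$ arbitrarily close to $1/(1+\beta)$.

For the upper bound, consider a run of $N$ iterations, so that $\Delta_{N-1}\ge\epsilon$. Its first $N-1$ iterations split into four consecutive parts, some possibly empty:

1. $k$ short iterations;
2. a stretch as in Lemma 3(a);
3. the first crossing and its tail;
4. a stretch as in Lemma 3(b).

Every step has $s\ge\beta\Delta$, and every step of Type 1 has $s<1$. Multiplying (6) over all but the last iteration of part 1 gives

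$$\Delta_k\le\rho^{k-1}\Delta_0(\beta\Delta_0)^{-\kappa}\le\rho^{k-1}/\beta .$$

Let the tail in part 3 have step lengths $s_0,\dots,s_m$, with $m=0$ if it is empty. At its start $v\ge1$, so $U-f_{\min}\le\theta|f'(\bar x)|\le\beta\Delta$. The product of its ratios $r$ is therefore at least $\alpha$. By (5),

$$\prod_{i<m}\Big(1+\beta\frac{s_i}{s_{i+1}}\Big)\le\frac1\alpha,\qquad\text{and so}\qquad\sum_{i<m}\frac{s_i}{s_{i+1}}\le\frac1\alpha .$$

For $m\ge1$ the arithmetic–geometric mean inequality gives $(\alpha m)^m\le s_m/s_0\le1/(\beta\epsilon)$. Thus $m=o(\ln(1/\epsilon))$, uniformly over normalized problems.

Part 3 has excess at most $\rho^{-m-2}$. With Lemma 3 we obtain $\epsilon\le\rho^{N-m-6}/\beta$, which is the upper bound. □

| $\alpha$ | $0.5$ | golden section | $\alpha_*$ | $0.9$ |
|---|---|---|---|---|
| $\rho(\alpha)$ | 0.7937 | 0.7256 | 0.7245 | 0.9091 |
| iterations per halving | 3 | 2.161 | 2.151 | 7.273 |

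TABLE 1. Worst-case rates for $\alpha_*$ and for the three parameters tested in [4, § 4].

## 4. Quadratic functions

A run is said to *stall* if, with the tolerance test removed, it consists of infinitely many iterations, all of Type 1, and $\lim f(\mathbf x^k)>f_{\min}$. For small $\epsilon$ such a run never terminates.

Let $f(y,z)$ be convex, even in each variable, and smooth near a point $(\bar y,0)$ with $\bar y>0$. Write

$$f(y,z)=F(y)+\tfrac12H(y)z^2+O(z^4),\qquad\lambda(y):=yH(y)/F'(y).$$

From here on these functions and their derivatives are evaluated at $\bar y$. Assume that

$$F'>0,\qquad 2\bar yF'=\beta(F-L^0),\qquad0<\lambda<1,\qquad\lambda'\le0 .\tag{10}$$

The equation says that the trial step exchanges the points $(\pm\bar y,0)$. Put

$$\mu:=(1-2\lambda)^2<1,\qquad\nu:=\alpha+2\bar yF''/F'>0 .$$

**Lemma 4.** Assume (10).

(a) If $\nu<\mu$, Algorithm 1 stalls from a nonempty open set of initial points.

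(b) If $\nu>\mu>0$, it stalls from some initial point.

*Proof.* Up to symmetry, a point near $(\pm\bar y,0)$ is described by $e=f-F$ and $w=z^2$. Let $h=|y|-\bar y$. With errors $O(e^2+w^2)$,

$$e=F'h+\tfrac12Hw,\qquad|f_y|=F'+F''h+\tfrac12H'w,\qquad f_z^2=H^2w .$$

The trial step is $-t\nabla f$, where $t=(2\bar yF'+\beta e)/\|\nabla f\|^2$. To the same order it gives $w_+=\mu w$ and

$$h_+=t|f_y|-2\bar y-h=-h+\frac{\beta e}{F'}-\frac{2\bar y}{F'}\Big(F''h+\frac{H'w}2+\frac{H^2w}{F'}\Big).$$

Hence $e_+=-\nu e+cw+O(e^2+w^2)$, where

$$c=H\Big(\frac{1+\mu}2-2\lambda+\frac{\bar yF''}{F'}-\frac{\bar yH'}H\Big)=H\Big(2(1-\lambda)^2-\frac{\bar y\lambda'}\lambda\Big)>0 .$$

Put $\zeta=c/(\mu+\nu)>0$ and $\xi=e-\zeta w$. On the wedge $W=\{0<w\le w_0,\ |\xi|\le\eta w\}$,

$$\xi_+=-\nu\xi+O(w^2),\qquad w_+=\mu w+O(w^2).$$

Take $\eta$, and then $w_0$, sufficiently small. On $W$ we then have $e>0$, $e_+<e$ and $0<w_+<w$. A run that stays in $W$ therefore stalls.

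(a) If $\nu<\mu$, then $W$ is mapped into itself.

(b) The ratio $\xi_+/w_+$ is continuous on $W$. It is below $-\eta$ on the side $\xi=\eta w$, and above $\eta$ on the side $\xi=-\eta w$. So every arc in $W$ joining the two sides has a subarc whose image is again such an arc. Repeating this gives nested compact arcs, and the orbit of a common point stays in $W$. □

**Theorem 2.** Let $f$ be a quadratic function whose Hessian is positive definite and is not a multiple of the identity. For every $\alpha\in(0,1)$ and every $L^0<f_{\min}$, Algorithm 1 stalls from some initial point.

*Proof.* A plane through the minimizer spanned by two eigenvectors is invariant. After a translation and a scaling we may therefore take $f=\frac12(y^2+\lambda z^2)$, with $0<\lambda<1$ and $L^0<0$. Then (10) has a solution $\bar y$, and $\nu=2+\alpha>\mu$. Lemma 4(b) applies if $\lambda\ne\frac12$.

In its proof, $\mu>0$ served only to give $w_+>0$ on $W$. For $\lambda=\frac12$ we have $w_+=w(1-t/2)^2$, $\zeta=1/(8+4\alpha)$, and

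$$(t-2)\|\nabla f\|^2=\frac w2-(3+\alpha)e=\frac{1+\alpha}{8+4\alpha}\,w-(3+\alpha)\xi .$$

This is positive on $W$ for small $\eta$, so again $w_+>0$. □

**Remark 1.** Theorem 2 includes condition numbers arbitrarily close to $1$, for which the method is valid by [4, Theorem 4].

## 5. A Fermat–Weber location problem

The initial points in Theorem 2 are specially chosen. In a location problem, stalling can survive perturbations of the initial point.

Take the points $(0,0)$, $(0,1)$, $(0,-1)$ with weights $1,\delta,\delta$:

$$f(y,z)=\|(y,z)\|+\delta\|(y,z-1)\|+\delta\|(y,z+1)\| .\tag{11}$$

Then $f_{\min}=f(0,0)=2\delta$. The rule of [4, § 6], applied to the first two points, gives $L^0=\delta$.

**Theorem 3.** Let $\alpha\in(0,1)$, and let $\delta>0$ be sufficiently small. The function (11) satisfies (3) wherever it is differentiable, and Algorithm 1 with $L^0=\delta$ stalls from a nonempty open set of initial points. The limiting relative error of these runs tends to $\frac{1-\alpha}{2(1+\alpha)}$ as $\delta\to0$.

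*Proof.* We have $\|\mathbf x\|\le f(\mathbf x)-f_{\min}\le(1+2\delta)\|\mathbf x\|$, and $\nabla f(\mathbf x)$ is within $2\delta$ of $\mathbf x/\|\mathbf x\|$. The point on the left of (3) thus has norm $O(\delta)\|\mathbf x\|$, and (3) holds.

In the notation of § 4,

$$F(y)=y+2\delta\sqrt{1+y^2},\qquad H(y)=\frac1y+\frac{2\delta y^2}{(1+y^2)^{3/2}},\qquad\lambda(y)=1-\frac{2\delta y}{(1+y^2)^{3/2}F'(y)} .$$

As $\delta\to0$, the equation in (10) has a solution $\bar y\sim\beta\delta/(2-\beta)$. At this solution $0<\lambda<1$ and $\lambda'<0$, while $\mu\to1$ and $\nu\to\alpha$. So Lemma 4(a) applies. Along its runs $w\to0$ geometrically, so $f(\mathbf x^k)\to F(\bar y)$. Finally, $F(\bar y)-f_{\min}\sim\bar y$. □

For the golden section this error is about $11.8\%$.

## 6. Functions of $n$ variables

A *first-order method* evaluates $f$ and $\nabla f$ at points chosen, by any rule, from its earlier evaluations.

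**Theorem 4.** There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\epsilon<1$, and take any deterministic first-order method. There is a continuously differentiable convex $f:\mathbb R^n\to\mathbb R$ that satisfies (3), has $f_{\min}=0$, equals $\|\mathbf x\|^4$ outside the unit ball, and exceeds $\epsilon$ at the first

$$\Big\lfloor\frac n2\Big\rfloor\,\Big\lfloor\frac{\ln(1/\epsilon)}{8\ln(Cn)}\Big\rfloor$$

points evaluated by the method.

**Notes.**

- The method of centers of gravity reaches accuracy $\epsilon\le\frac12$ in $O(n\ln(1/\epsilon))$ evaluations, for every convex function from the unit ball to $[0,1]$, see [5]. So Theorem 4 is sharp up to a factor $O(\ln n)$ when $\epsilon\le(Cn)^{-8}$.
- Revealing linear pieces one at a time, and repeating this on smaller scales, are ideas of Nemirovsky and Yudin [5]. Smoothing by infimal convolution follows [2]. The new task is to secure (3). For this, the level sets are made from a ball and a thin box, which leaves room for long steps in the directions not yet revealed.

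*Proof.* We construct a function $\phi$ with minimum $0$ that satisfies the *half-step inequality*

$$\phi\Big(\mathbf x-\frac{\phi(\mathbf x)}{2\|\mathbf g\|^2}\,\mathbf g\Big)\le\phi(\mathbf x)\qquad\text{whenever }\phi(\mathbf x)>0,\ \mathbf g\in\partial\phi(\mathbf x).\tag{12}$$

For differentiable $\phi$ this is exactly (3) for $f=\phi^2$.

*Step 1: One block.* Let $m=\lfloor n/2\rfloor$, $K=Cm$ and $c_i=2-i/(m+2)$. Fix smooth functions $\ell,\chi\ge0$ on $[0,\infty)$ with

$$\ell=3\text{ on }[0,\tfrac12],\quad\ell=0\text{ on }[1,\infty),\qquad\chi=6\text{ on }[\tfrac12,4],\quad\chi=0\text{ off }[\tfrac14,8].$$

Let $\mathbf e_1,\dots,\mathbf e_m$ be orthonormal, and write $x_i=\mathbf x\cdot\mathbf e_i$. For a level $t\ge0$ put $\omega=t/K^2$, and for $1\le k\le m$ define the box

$$Q_k(t)=\Big\{\sum_{i\le k}\xi_i\mathbf e_i:\ \ell(\omega)\le\xi_i\le\ell(\omega)+\sqrt m\,\chi(\omega)\Big\}.$$

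The set of points within distance $\sqrt t$ of $Q_k(t)$ has, at a unit vector $\mathbf a$, the support function

$$h(t,\mathbf a)=K\sqrt\omega+\ell(\omega)\sum_{i\le k}a_i+\sqrt m\,\chi(\omega)\sum_{i\le k}\max\{a_i,0\}.$$

The first two $\omega$-derivatives of the last two terms are $O(m)$, and vanish off $[\frac14,8]$. So for large $C$ the function $h$ is concave in $t$, and $1/(3\sqrt t)\le\partial_th\le1/\sqrt t$. These sets are therefore the level sets of a convex function $\Phi_k$.

Suppose $\Phi_k(\mathbf x)=t>0$, and let $\mathbf w$ be $\mathbf x$ minus its projection on $Q_k(t)$. Then $\|\mathbf w\|^2=t$. A subgradient at $\mathbf x$ is normal to the level set and has length $1/\partial_th(t,\mathbf w/\|\mathbf w\|)$. Thus

$$\nabla\Phi_k(\mathbf x)=\gamma\mathbf w,\qquad1\le\gamma\le3 .\tag{13}$$

Define

$$P_k(\mathbf x)=\max\Big\{\Phi_k(\mathbf x),\ K^2\max_{i\le k}(c_i-x_i)\Big\},\qquad\mathbf z=3\sum_{i\le m}\mathbf e_i .$$

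Then $P_k(\mathbf x)=\|\mathbf x\|^2$ for $\|\mathbf x\|\ge2K^2$, and $P_m(\mathbf x)=\|\mathbf x-\mathbf z\|^2$ for $\|\mathbf x-\mathbf z\|\le1$.

*Step 2: $P_m$ satisfies (12).* Let $t=P_m(\mathbf x)>0$ and $\mathbf g\in\partial P_m(\mathbf x)$. Put $\sigma=t/(2\|\mathbf g\|^2)$ and $\mathbf y=\mathbf x-\sigma\mathbf g$. We must show that $\mathbf y$ is within $\sqrt t$ of $Q_m(t)$, and lies in the orthant $O$ defined by $x_i\ge c_i-\omega$, $i\le m$.

Let $\mathbf q$ be the projection of $\mathbf x$ on $Q_m(t)$, and let $\mathbf w=\mathbf x-\mathbf q$, so that $\|\mathbf w\|^2\le t$. Call $i$ *active* if $x_i=c_i-\omega$. The upper bounds of the box are at least $c_i-\omega$. Hence $\mathbf q\in O$, and $w_i\le0$ for active $i$.

By (13) and the subdifferential rule for a maximum,

$$\mathbf g=A\mathbf w-\mathbf b,\qquad t\le At+\omega\sum_ib_i,\qquad\mathbf w\cdot\mathbf b\le0 .\tag{14}$$

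Here $\mathbf b$ is a nonnegative combination of the active $\mathbf e_i$, $A\ge0$, and $A>0$ only if $\|\mathbf w\|^2=t$. Since

$$\mathbf y=(1-\sigma A)\mathbf x+\sigma A\mathbf q+\sigma\mathbf b,$$

the inclusion $\mathbf y\in O$ will follow from $\sigma A\le1$.

*Case 1: $\omega\notin[\frac12,4]$.* For active $i$ we have $-w_i\ge\ell(\omega)-c_i+\omega\ge\omega/2$. By (14), $\mathbf g\cdot\mathbf w\ge t/2$. Therefore

$$\|\mathbf y-\mathbf q\|^2=\|\mathbf w\|^2-2\sigma\,\mathbf g\cdot\mathbf w+\sigma t/2\le t .$$

Also $\mathbf g\cdot\mathbf b\le0$, so $\|\mathbf g\|^2\ge A\,\mathbf g\cdot\mathbf w\ge At/2$. This gives $\sigma A\le1$.

*Case 2: $\omega\in[\frac12,4]$.* By (14), $\|\mathbf g\|^2\ge A^2t+\|\mathbf b\|^2$, and we can write $\sigma=\sigma_1+\sigma_2$ with

$$0\le\sigma_1\le\frac{At}{2\|\mathbf g\|^2},\qquad0\le\sigma_2\le\frac{2\sqrt m\,\|\mathbf b\|}{\|\mathbf g\|^2}.$$

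Hence $\sigma A\le\frac12+\sqrt{m/t}\le1$. For active $i$ we have $q_i\le\ell(\omega)+2$. Moreover $\sigma_2\|\mathbf b\|\le2\sqrt m$, and the box has side $6\sqrt m$. So $\mathbf q+\sigma_2\mathbf b\in Q_m(t)$. The squared distance from $\mathbf y$ to this point is

$$\|(1-\sigma A)\mathbf w+\sigma_1\mathbf b\|^2\le(1-\sigma A)t+\sigma\sigma_1\|\mathbf b\|^2\le(1-\sigma A)t+\sigma At/2\le t .$$

*Step 3: Smoothing.* Let $\eta=1/(8K^2(m+2))$, and put

$$E_k(\mathbf x)=\min_{\mathbf p}\Big\{P_k(\mathbf p)+\frac{\|\mathbf x-\mathbf p\|^2}{2\eta}\Big\},\qquad R_k=(1+2\eta)E_k .$$

These functions are convex and continuously differentiable. The minimizing $\mathbf p$ is characterized by $\mathbf g:=(\mathbf x-\mathbf p)/\eta\in\partial P_k(\mathbf p)$, and $\nabla E_k(\mathbf x)=\mathbf g$. It follows that

$$R_k(\mathbf x)=\|\mathbf x\|^2\ \text{ if }\|\mathbf x\|\ge3K^2,\qquad R_m(\mathbf x)=\|\mathbf x-\mathbf z\|^2\ \text{ if }\|\mathbf x-\mathbf z\|\le1 .\tag{15}$$

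Let $\mathbf y$ be the end of the half-step for $P_m$ from $\mathbf p$, with subgradient $\mathbf g$. The half-step for $E_m$ from $\mathbf x$ ends at $\mathbf y+\frac34\eta\mathbf g$. By Step 2,

$$E_m(\mathbf y+\tfrac34\eta\mathbf g)\le P_m(\mathbf p)+\tfrac9{32}\eta\|\mathbf g\|^2\le E_m(\mathbf x).$$

So $E_m$, and with it $R_m$, satisfies (12).

*Step 4: An evaluation reveals one direction.* We claim that if $x_k=\dots=x_m=0$, then

$$R_m(\mathbf x)=R_k(\mathbf x)>1,\qquad\nabla R_m(\mathbf x)=\nabla R_k(\mathbf x).\tag{16}$$

By (15) we may assume $\|\mathbf x\|\le3K^2$. Convexity and (15) then give $\|\nabla R_k(\mathbf x)\|\le6K^2$. Let $\mathbf p$ be the minimizer defining $E_k(\mathbf x)$. We have $\|\mathbf x-\mathbf p\|<c_k-c_{k+1}$, and so

$$P_k(\mathbf p)\ge K^2(c_k-p_k)>K^2c_{k+1}>K^2 .$$

For $i>k$, changing the sign of the $i$th coordinate preserves $P_k$ and $\mathbf x$, so $p_i=0$. The linear pieces with $i>k$ are therefore inactive at $\mathbf p$.

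For $t\ge K^2$ we have $\ell(\omega)=0$, and $\mathbf p$ has the same projection on $Q_k(t)$ and on $Q_m(t)$. So either $\Phi_k$ and $\Phi_m$ are both at most $K^2$ at $\mathbf p$, or they have the same value and gradient there. Hence $P_k$ and $P_m$ have the same value and subdifferential at $\mathbf p$. Thus $\mathbf p$ is also the minimizer for $E_m(\mathbf x)$, and (16) follows.

*Step 5: Nesting.* Let $\delta_j=(2K)^{-2j}$, $\mathbf z_0=\mathbf 0$ and $\phi_0(\mathbf x)=\|\mathbf x\|^2$. Suppose that $\phi_{j-1}$ equals $\|\mathbf x-\mathbf z_{j-1}\|^2$ on the ball $B_{j-1}$ with center $\mathbf z_{j-1}$ and radius $\delta_{j-1}$. Using a new orthonormal system, define

$$\phi_j(\mathbf x)=\delta_j^2\,R_m\big((\mathbf x-\mathbf z_{j-1})/\delta_j\big)\ \text{ on }B_{j-1},\qquad\phi_j=\phi_{j-1}\ \text{ elsewhere},$$

and put $\mathbf z_j=\mathbf z_{j-1}+\delta_j\mathbf z$.

By (15) the two formulas agree on a shell, so $\phi_j$ is convex and continuously differentiable. It equals $\|\mathbf x-\mathbf z_j\|^2$ on $B_j\subset B_{j-1}$. Its level sets are those of the rescaled $R_m$ up to the level $\delta_{j-1}^2$, and those of $\phi_{j-1}$ above it. By induction, $\phi_j$ satisfies (12).

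Divide the evaluations into stages of $m$. At the $k$th evaluation of stage $j$, choose $\mathbf e_k$ orthogonal to $\mathbf e_1,\dots,\mathbf e_{k-1}$, and to $\mathbf x-\mathbf z_{j-1}$ for each of the first $k$ points $\mathbf x$ of the stage. This is possible because $2k-1<n$.

By (16), the value and gradient of $\phi_j$ at the current point are now determined, and the value exceeds $\delta_j^2$. The point thus lies outside $B_j$, and later stages do not change the answer.

After $S$ stages, $f=\phi_S^2$ exceeds $(2K)^{-8S}\ge(Cn)^{-8S}$ at all $mS$ points. Taking $S=\lfloor\ln(1/\epsilon)/(8\ln(Cn))\rfloor$ completes the proof. □

## 7. Conclusions and open problems

(a) For $n=1$ the golden section is not the best fixed parameter in the worst case, but it costs less than half a percent more iterations than $\alpha_*$. Theorem 1 does not cover average performance, or parameters that vary with $k$.

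(b) The runs of §§ 4–5 are possible because Algorithm 1 accepts any decrease of $f$, however small. Validity alone does not imply termination, and neither does a bound greater than $1$ on the condition number.

(c) It remains open whether the factor $\ln n$ in Theorem 4 can be removed, and whether the bound holds for randomized methods.
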